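\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Lower bounds for the extended Dykstra's algorithm]{Supporting halfspaces can slow down Dykstra's algorithm: lower bounds for the extended algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's extended Dykstra's algorithm ends each cycle of $m$ projections with a projection onto an outer approximation of the intersection. Its dual gap is $O(1/k)$ if a dual minimizer exists and the dual iterates are bounded. We show that this rate is attained on polyhedra, where the original algorithm converges linearly. For every $p$, we give nine polyhedra in $\R^7$ with a common interior point for which using all supporting halfspaces of the last $p$ cycles gives a dual gap and a primal error of exact order $1/k$. We then drop the boundedness assumption. If $m\geq2$ and a dual minimizer exists, the gap is $O(k^{-\sin(\pi/(m+1))})$ for all admissible outer approximations. This exponent cannot be increased, even for hyperplanes with independent normals. If the approximations also use every halfspace of the current cycle, the gap is $O((\log k)^{2^{m-1}-1}/k)$, and for $m=2$ a warmstarted example shows that the logarithm is needed.
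\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $C_1,\dots,C_m$ be closed convex subsets of a real Hilbert space $X$ with nonempty intersection $C$, and let $d\in X$. The best approximation problem is
\begin{equation}\label{eq:BAP}
(BAP)\qquad \min\ \tfrac12\|x-d\|^2\quad\text{s.t. } x\in C=C_1\cap\cdots\cap C_m.
\end{equation}
Its solution is $x^*=P_C(d)$. Its dual is the minimization over $X^m$ of
\[
h(y_1,\dots,y_m)=\tfrac12\Big\|d-\sum_{i=1}^m y_i\Big\|^2+\sum_{i=1}^m\delta^*(y_i,C_i),
\]
where $\delta^*(\cdot,C_i)$ is the support function of $C_i$. We first review the known rates.

\subsection{Dykstra's algorithm and its convergence rate}

Dykstra's algorithm \cite{Dyk83,BD86} solves \eqref{eq:BAP} by projecting onto one set at a time, and amounts to cyclic block minimization of $h$ \cite{Han88,GM89}. If $h$ has a minimizer and the dual iterates are bounded, the dual values converge at the rate $O(1/k)$; see \cite{CP15}, which builds on \cite{BT13,Bec15}. For polyhedra in $\R^N$ the primal iterates converge linearly \cite{DH94,LT93}; see \cite[Theorem 2.2]{WP24} for this statement. Wang and Pong \cite{WP24} also obtain rates for classes of nonpolyhedral sets.

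\subsection{Supporting halfspaces and the extended algorithm}

Every projection onto $C_i$ yields a halfspace containing $C$. The supporting halfspace and quadratic programming (SHQP) strategy projects onto an intersection of such halfspaces. Pang \cite{Pan16} built it into Dykstra's algorithm as an extra set that changes from cycle to cycle. This is the \emph{extended Dykstra's algorithm}, recalled as Algorithm \ref{alg:ext} below.

By \cite[Theorem 4.5]{Pan16}, its dual gap is $O(1/k)$ if $h$ has a minimizer and the dual iterates are bounded. For the original algorithm in $\R^N$, these two properties follow from
\begin{equation}\label{eq:CQ1}
v_i\in N_{C_i}(x^*),\quad \sum_{i=1}^m v_i=0\quad\Longrightarrow\quad\text{all }v_i=0.
\end{equation}
For the extended algorithm, \cite[Theorem 4.6]{Pan16} asks for the stronger condition
\begin{equation}\label{eq:CQ2}
v_i\in N_{C_i}(x^*),\quad v_{m+1}\in N_C(x^*),\quad \sum_{i=1}^{m+1} v_i=0\quad\Longrightarrow\quad\text{all }v_i=0,
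\end{equation}
which holds whenever $C$ has an interior point.

Later results concern other algorithms. Linear convergence on polyhedra is proved in \cite{Pan17a} for a second SHQP variant, which has no extra set. In \cite{Pan17b}, the rate $O(1/k)$ is obtained after adding a step that caps the multipliers. The closest lower bound we know is in \cite[Section 7]{Pan15}: Haugazeau's algorithm can converge at the rate $1/k$ on a very simple problem. That algorithm keeps the whole dual vector on one aggregated halfspace. The extended algorithm can return weight to the original sets in every cycle, so one might expect it to keep the linear rate on polyhedra.

\subsection{Contributions of this paper}

We show how far the rate and the assumptions of \cite[Theorems 4.5 and 4.6]{Pan16} can be improved.

Our first result is that the rate cannot be improved. For every $p$, Theorem \ref{thm:poly} gives nine polyhedra in $\R^7$ satisfying \eqref{eq:CQ2} for which the gap has exact order $1/k$. The algorithm starts from zero and uses all halfspaces of the last $p$ cycles, a choice of the kind proposed in \cite[Remark 3.2]{Pan16}. So the SHQP step can turn linear convergence into sublinear convergence.

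Next, \eqref{eq:CQ2} cannot be replaced by \eqref{eq:CQ1}. Suppose $m\geq2$, a dual minimizer exists, and the extra sets are any that the algorithm allows. Theorems \ref{thm:upper} and \ref{thm:lower} show that the worst case exponent of the gap is exactly
\[
\gamma_m:=\sin\frac{\pi}{m+1}.
\]
The lower bound uses $m$ hyperplanes in $\R^m$ satisfying \eqref{eq:CQ1}. Its extra sets are intersections of two halfspaces, which are designed rather than generated by projections onto the $C_i$.

Finally, if every halfspace of the current cycle is used, then a dual minimizer is enough for the rate $1/k$ up to a power of $\log k$ (Theorem \ref{thm:complete}). For two sets that power is optimal (Proposition \ref{prop:log}).

\subsection{Notation}

We put $n=m+1$, and $\ii$ is the imaginary unit. The space $\CC^2$ has the Hermitian product $[\cdot,\cdot]$, linear in the first argument, and is a real Hilbert space under $\re[\cdot,\cdot]$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for large $k$. Results of \cite{Pan16} are numbered as in its arXiv version. After a translation, \emph{we assume from now on that $x^*=0$.}

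\section{Preliminaries: The extended Dykstra's algorithm}

In this section, we state the algorithm and the basic estimates on its dual gap.

\begin{algorithm}\label{alg:ext}
(Extended Dykstra's algorithm \cite[Algorithm 3.1]{Pan16}) Take $y_1^0,\dots,y_m^0\in X$. Put $y_n^0=0$, $H_n^0=X$ and $x^0=d-\sum_i y_i^0$.

01\quad For $k=1,2,\dots$

02\qquad $x_0^k=x^{k-1}$

03\qquad For $i=1,\dots,n$

04\qquad\quad If $i\leq m$, let $C_i^k=C_i$.

05\qquad\quad If $i=n$, pick a closed convex $C_n^k$ with $C\subset C_n^k\subset H_n^{k-1}$.

06\qquad\quad $x_i^k=P_{C_i^k}(x_{i-1}^k+y_i^{k-1})$ and $y_i^k=y_i^{k-1}+x_{i-1}^k-x_i^k$

07\qquad\quad $H_i^k=\{x:\ip{y_i^k}{x-x_i^k}\leq0\}$

08\qquad End for

09\qquad $x^k=x_n^k$

10\quad End for
\end{algorithm}

The \emph{zero start} is $y^0=0$. We write $w^k=y_n^k$, and $u^k=y^k-y^{k-1}\in X^n$. A choice of the sets $C_n^k$ is \emph{admissible} if it obeys line 5. It is \emph{complete} if in addition $C_n^k\subset H_1^k\cap\cdots\cap H_m^k$ for all $k$. The \emph{memory $p$ rule} is the complete choice
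\[
C_n^k=H_n^{k-1}\cap\bigcap_{j=\max\{1,k-p+1\}}^{k}\ \bigcap_{i=1}^m H_i^j .
\]

Since $x^*=0$, we have $\inf h=0$ \cite[Proposition 2.2]{Pan16}. For $k\geq1$, the dual gap of \cite[Theorem 4.5]{Pan16} is therefore
\begin{equation}\label{eq:gap}
v_k=\tfrac12\|x^k\|^2+\sum_{i=1}^m\delta^*(y_i^k,C_i)+\delta^*(w^k,H_n^k)
=\tfrac12\|x^k\|^2+\sum_{i=1}^n\ip{y_i^k}{x_i^k}.
\end{equation}
All terms are nonnegative, so $\|x^k\|^2\leq2v_k$. By \cite[Theorem 3.4(1)]{Pan16},
\begin{equation}\label{eq:descent}
v_{k-1}-v_k\geq\tfrac12\|u^k\|^2\quad\text{for }k\geq2.
\end{equation}
Line 6 gives $x^k=d-\sum_{i=1}^n y_i^k$ and $x_i^k-x^k=\sum_{j>i}u_j^k$.

\begin{lem}\label{lem:gap}
(Estimate of the gap) Let $y^*$ minimize $h$, and let $Y^k=y^k-(y^*,0)$. Then $\sum_iY_i^k=-x^k$, and
\[
v_k\leq\sum_{i=1}^n\ip{Y_i^k}{x_i^k-x^k}-\tfrac12\|x^k\|^2\quad\text{for }k\geq1.
\]
\end{lem}

\begin{proof}
From $h(y^*)=0$ we get $\sum_i y_i^*=d$ and $\delta^*(y_i^*,C_i)=0$. Hence $\sum_iY_i^k=-x^k$ and $\ip{y_i^k}{x_i^k}\leq\ip{Y_i^k}{x_i^k}$. Insert these in \eqref{eq:gap}.
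\end{proof}

\section{Sublinear convergence on polyhedra}\label{sec:poly}

In this section, we show that the rate $O(1/k)$ is attained by the memory $p$ rule.

\begin{thm}\label{thm:poly}
(Exact rate $1/k$ on polyhedra) For every integer $p\geq1$, there are $d\in\R^7$ and polyhedra $C_1,\dots,C_9\subset\R^7$ with a common interior point such that Algorithm \ref{alg:ext}, with the zero start and the memory $p$ rule, satisfies
\[
v_k\asymp1/k\quad\text{and}\quad\|x_i^k-x^*\|\asymp1/k\quad\text{for all }i\in\{1,\dots,10\}.
\]
The dual iterates are bounded and do not converge.
\end{thm}

Seven of the sets are cones, which act on the iterates like subspaces. The other two are halfspaces, each active in one cycle only. One of them sets the dual variables rotating, and the other leaves $x^*$ strictly inside $H_n^k$. The rotation keeps $w^k$ away from the cone generated by the recent normals, and so the slack $\ip{w^k}{x^k}$ is removed only slowly.

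\subsection{The sets}

Let $X=\CC^2\times\R^3$. For $q\in\CC^2$ and $\nu\in\R^3$, define
\begin{align*}
K(q,\nu)&=\{(\xi;s):|\re[\xi,q]|+|\im[\xi,q]|+\ip{\nu}{s}\leq0\},\\
V(q,\nu)&=\{(\xi;s):[\xi,q]=0,\ \ip{\nu}{s}=0\}.
\end{align*}
The polyhedral cone $K(q,\nu)$ is invariant under translations by $V(q,\nu)$. If $S\in\CC$ and $\eta\geq|S|$, then $(Sq;\eta\nu)$ is in the polar of $K(q,\nu)$ and is orthogonal to $V(q,\nu)$. Thus
\begin{equation}\label{eq:cone}
P_{K(q,\nu)}\big(x+(Sq;\eta\nu)\big)=x\quad\text{if }x\in V(q,\nu)\text{ and }\eta\geq|S|.
\end{equation}

Let $\beta=3/20$, $D=10^5$ and $I=\{1,2,4,5,6,7,9\}$. For $i\in I$, let $C_i=K(q_i,\nu_i)$ and $V_i=V(q_i,\nu_i)$, with the data below.
\begin{equation}\label{eq:table}
\begin{array}{c|c|c|c|l}
i&q_i&\nu_i&\eta_i&\text{point after step }i\\\hline
0&&&&(S,\,0;\ 10,\,70,\,D)\\
1&(1/2,-1/2)&(3,1,0)&10&(S/2,\,S/2;\ -20,\,60,\,D)\\
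2&(3/5,1/5)&(-1,2,0)&28&(-S/10,\,3S/10;\ 8,\,4,\,D)\\
4&(-1/10,0)&(1,0,0)&8&(0,\,3S/10;\ 0,\,4,\,D)\\
5&(-\ii\beta,\beta)&(-1,1,0)&2&(\ii\beta S,\,\beta S;\ 2,\,2,\,D)\\
6&(0,0)&(1,0,0)&2&(\ii\beta S,\,\beta S;\ 0,\,2,\,D)\\
7&(0,\beta)&(0,1,0)&2&(\ii\beta S,\,0;\ 0,\,0,\,D)\\
9&(0,0)&(0,0,1)&D&(\ii\beta S,\,0;\ 0,\,0,\,0)
\end{array}
\end{equation}
The last two columns record a computation. For any $S\in\CC$, the point in row $i$ lies in $V_i$, and equals the point above it minus $(Sq_i;\eta_i\nu_i)$. So the rows are successive projections onto the $V_i$.

Let $\delta>0$ be small, depending on $p$, and let $\mu=-10(\delta^2+\delta^4)$. Define
\begin{align*}
C_3&=\{x:\ip{a}{x}\leq\delta^2\},& a&=(\mu+\ii\beta,\,0;\ \delta/2,\,-\delta,\,0),\\
C_8&=\{x:\ip{b}{x}\leq D-\|b\|^2\},& b&=(-1,\,0;\ 200,\,-\delta,\,1),
\end{align*}
and $d=(0,0;210,70,D)$. Note that $2\|b\|^2<D$, and that the $\R^3$ part of $a$ is a multiple of $\nu_2$. Small positive multiples of $(0,0;-1,-2,-1)$ are interior to all nine sets. Also $0\in C$ and $d=(0;70\nu_1)+(0;D\nu_9)\in N_C(0)$, so $P_C(d)=0$.

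\subsection{Proof of Theorem \ref{thm:poly}}

In Steps 1 to 6, constants in $O(\cdot)$ depend only on $p$.

\textbf{Step 1: The first cycle.} We have $y_1^1=(0;70\nu_1)$ and $x_1^1=(0,0;0,0,D)$. This point lies in $C_3$ and in $V_i$ for all $i\in I\setminus\{9\}$, so $y_2^1=\cdots=y_7^1=0$. Then $y_8^1=b$, $y_9^1=(0;(D-1)\nu_9)$ and
\[
x_9^1=(1,0;-200,\delta,0)\in V_9 .
\]
The only proper halfspaces generated are $H_1^1=\{\ip{\nu_1}{s}\leq0\}$, $H_8^1=C_8$ and $H_9^1=C_9$. They contain $x_9^1$. Hence $x^1=x_9^1$, $w^1=0$ and $H_n^1=X$.

\textbf{Step 2: The induction hypothesis.} Let $\xi_k$ be the first coordinate of $x^k$, and let $S_k=\xi_1+\cdots+\xi_{k-1}$, so that $S_2=1$. Put $\lambda=\delta^4/\|a\|^2$, and
\[
\tilde S_2=1+10\lambda(\mu+\ii\beta)=1+O(\delta^4),\qquad \tilde S_k=S_k\ \text{ for }k\geq3.
\]
Let $j(k)=\max\{2,k-p+1\}$, $U_k=\tilde S_{j(k)}/|\tilde S_{j(k)}|$, $e=(0,0;1,0,0)$ and $\varepsilon_1=\delta^2$. We claim that for each $k\geq2$ there are numbers
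\begin{equation}\label{eq:ind1}
t_k\in[40\varepsilon_{k-1},50\varepsilon_{k-1}],\quad
\chi_k\in[6\varepsilon_{k-1},7\varepsilon_{k-1}],\quad
\varepsilon_k=(1-t_k)\varepsilon_{k-1}
\end{equation}
such that
\begin{gather}
x^k=(\ii\chi_kU_k,\,0;\ 0,\,-t_k\varepsilon_{k-1}/\delta,\,0),\label{eq:ind2}\\
w^k=(-(1-\ii\beta)S_k-\xi_k,\,0;\ 200,\,-\varepsilon_k/\delta,\,0),\qquad\ip{w^k}{x^k}=\varepsilon_k,\label{eq:ind3}\\
w^k-(\varepsilon_k/\delta^2)a\in\operatorname{span}\{y_4^2,e\}\quad\text{if }j(k)=2.\label{eq:ind4}
\end{gather}
We prove this together with the description of cycle $k$ in Step 3. Fix $k\geq2$, and assume both for the indices $2,\dots,k-1$.

By \eqref{eq:ind1}, each $\varepsilon_l/\varepsilon_{l-1}$ lies in $[1-50\delta^2,1]$. Summing the $\xi_l$ gives
\begin{equation}\label{eq:window}
\tilde S_j=S_l+O(\varepsilon_{l-1})\quad\text{if }2\leq j\leq l\leq k\text{ and }l-j\leq2p.
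\end{equation}
For $2\leq l<k$, the number $\xi_l$ is orthogonal to $\tilde S_{j(l)}$ in $\CC$. So \eqref{eq:window} gives $|S_{l+1}|^2-|S_l|^2=O(\varepsilon_{l-1}^2)$. Since $40\varepsilon_{l-1}^2\leq\varepsilon_{l-1}-\varepsilon_l$, we conclude that
\begin{equation}\label{eq:modulus}
|S_l|=1+O(\delta^2)\quad\text{for }2\leq l\leq k.
\end{equation}
The constants come only from $p$ and the numerical bounds in \eqref{eq:ind1}, so they do not grow with $k$.

\textbf{Step 3: The nine projections of cycle $k$.} Let $\bar x_i^k=\sum_{l=1}^kx_i^l$. Because of the zero start, $y_i^k=\bar x_{i-1}^k-\bar x_i^k$, and the point projected onto $C_i$ is $\bar x_{i-1}^k-\bar x_i^{k-1}$. For $i\in I$ we have $\bar x_i^{k-1}\in V_i$, by Step 1 or by induction. Hence $\bar x_i^k=P_{C_i}(\bar x_{i-1}^k)$. By \eqref{eq:ind2},
\[
\bar x_0^k=d+x^1+\cdots+x^{k-1}=(S_k,\,0;\ 10,\,70+\varepsilon_{k-1}/\delta,\,D).
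\]
This is row 0 of \eqref{eq:table}, up to $O(\delta)$ in the second real coordinate. A change of size $O(\delta)$ in the first two real coordinates, made before step 4, changes the weights $\eta_i$ by $O(\delta)$ and leaves the points in rows 7 and 9 unchanged. By \eqref{eq:modulus}, the weights still exceed $|S_k|$ and $|\tilde S_k|$, so \eqref{eq:cone} applies. It remains to examine the two halfspaces.

The point $x_2^k$ has first coordinate $-\xi_{k-1}/10$, and its $\R^3$ part is orthogonal to $\nu_2$. If $k=2$, then $\ip{a}{x_2^2}=\delta^2+\delta^4$. So $y_3^2=\lambda a$ and $H_3^2=C_3$. The resulting change in the first coordinate is absorbed in step 4, where $\tilde S_2$ replaces $S_2$. If $k\geq3$, then
\[
\ip{a}{x_2^k+y_3^{k-1}}\leq\tfrac{7}{10}|\mu+\ii\beta|\delta^2+\delta^4<\delta^2,
\]
so $y_3^k=0$.

Next, $x_7^k=(\ii\beta\xi_{k-1},0;0,0,0)$. The number $\ip{b}{x_7^k+y_8^{k-1}}$ equals $\|b\|^2$ if $k=2$, and is $O(\delta^2)$ otherwise. So $y_8^k=0$.

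Thus for $i\in I$ we have $\bar x_i^k,x_i^k\in V_i$ and
\begin{equation}\label{eq:duals}
y_i^k=(S_kq_i;\eta_i^k\nu_i)\ \ (i\neq4),\qquad y_4^k=(\tilde S_kq_4;\eta_4^k\nu_4),\qquad\eta_i^k=\eta_i+O(\delta).
\end{equation}
In particular $H_i^k=\{x:\ip{y_i^k}{x}\leq0\}$ for $i\in I$, and $H_6^k$ has outer normal $e$. The point to be projected onto $C_n^k$ is
\[
z=d-\bar x_0^k+\bar x_9^k=(-(1-\ii\beta)S_k,\,0;\ 200,\,-\varepsilon_{k-1}/\delta,\,0).
\]

\textbf{Step 4: A candidate for $P_{C_n^k}(z)$.} Write $\varepsilon=\varepsilon_{k-1}$ and $U=U_k$. If $k\geq3$, let $\hat w=w^{k-1}$. If $k=2$, let
\[
\hat w=a+10(1+\mu)y_4^2+\big(200-\delta/2-10(1+\mu)\eta_4^2\big)e,
\]
where all three coefficients are positive. In both cases there are $\omega,\vartheta\in\CC$ with
\[
\hat w=(\omega U,0;200,-\varepsilon/\delta,0),\qquad z=\hat w+(\vartheta U,0;0,0,0).
\]
If $k=2$, then $\omega U=-1+\ii\beta+O(\delta^4)$ and $\vartheta=O(\delta^4)$. If $k\geq3$, then \eqref{eq:ind3} gives $\vartheta U=\ii\beta\xi_{k-1}=-\beta\chi_{k-1}U_{k-1}$. With \eqref{eq:window} and \eqref{eq:modulus}, we get in both cases
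\[
\omega=-1+\ii\beta+O(\delta^2),\qquad|\vartheta|\leq2\varepsilon,\qquad\im\vartheta=O(\varepsilon^2).
\]
Define real numbers $t,\chi,\rho$ by
\begin{equation}\label{eq:system}
\ii\chi=\vartheta+t\omega+\rho|\tilde S_{j(k)}|,\qquad\chi\im\omega+t\varepsilon^2/\delta^2=\varepsilon.
\end{equation}
Since $\varepsilon\leq\delta^2$, the solution satisfies
\[
t=\frac{\varepsilon-\im\omega\,\im\vartheta}{(\im\omega)^2+\varepsilon^2/\delta^2}=\big(1+O(\delta^2)\big)\frac{\varepsilon}{\beta^2},\qquad
\chi=\big(1+O(\delta^2)\big)\frac{\varepsilon}{\beta}.
\]
As $1/\beta=20/3$, the numbers $t_k:=t$ and $\chi_k:=\chi$ satisfy \eqref{eq:ind1}. The real part of the first equation in \eqref{eq:system} and the bound $|\vartheta|\leq t/20$ give $0<\rho\leq2t$.

Let $x=(\ii\chi U,0;0,-t\varepsilon/\delta,0)$. By \eqref{eq:duals} and \eqref{eq:system},
\begin{gather}
\ip{\hat w}{x}=\varepsilon,\qquad\ip{y_4^{j(k)}}{x}=\ip{e}{x}=0,\label{eq:active}\\
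z-x=(1-t)\hat w+10\rho\,y_4^{j(k)}+\big(200t-10\rho\,\eta_4^{j(k)}\big)e.\label{eq:KKT}
\end{gather}
The coefficients in \eqref{eq:KKT} are positive because $\eta_4^{j(k)}=8+O(\delta)$.

\textbf{Step 5: The candidate lies in $C_n^k$.} We have $x\in H_n^{k-1}$, by \eqref{eq:active} if $k\geq3$ and trivially if $k=2$. The three halfspaces of Step 1 also contain $x$.

The halfspace $H_3^2$ is used only if $j(k)=2$. In that case $\hat w-(\varepsilon/\delta^2)a\in\operatorname{span}\{y_4^2,e\}$, by \eqref{eq:ind4} or by the definition of $\hat w$. So \eqref{eq:active} gives $\ip{a}{x}=\delta^2$, and $x$ is on the boundary of $H_3^2$.

Now let $j(k)\leq j\leq k$ and $i\in I$. We check that $\ip{y_i^j}{x}\leq0$.
\begin{itemize}
\item Let $i\in\{1,2\}$. The first entry of $q_i$ is real, and $\im(S_j\bar U)=O(\varepsilon)$ by \eqref{eq:window}. The second entry of $\eta_i^j\nu_i$ is at least $1$. So $\ip{y_i^j}{x}\leq O(\varepsilon^2)-40\varepsilon^2/\delta<0$.
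\item Let $i=4$. Then $\ip{y_4^j}{x}=-\frac{\chi}{10}\im(\tilde S_j\bar U)$, which vanishes for $j=j(k)$. For $j>j(k)$, the difference $\tilde S_j-\tilde S_{j(k)}$ is $\sum_{l=j(k)}^{j-1}\xi_l$, with an extra term $O(\delta^4)$ if $j(k)=2$. Here $\im(\xi_l\bar U)=(1+O(\delta^2))\chi_l$, and $\chi_2\geq6\delta^2$. So $\im(\tilde S_j\bar U)>0$.
\item Let $i=5$. Then $\ip{y_5^j}{x}\leq-\beta\chi\re(S_j\bar U)<0$.
\item Finally, $\ip{y_7^j}{x}=-\eta_7^jt\varepsilon/\delta<0$ and $\ip{y_6^j}{x}=\ip{y_9^j}{x}=0$.
\end{itemize}

\textbf{Step 6: End of the induction.} By \eqref{eq:active}, \eqref{eq:KKT} and Step 5, the vector $z-x$ is a nonnegative combination of outer normals of constraints of $C_n^k$ that are active at the feasible point $x$. Hence $x^k=x$ and $w^k=z-x$. This gives \eqref{eq:ind2}. Formulas \eqref{eq:ind3} and \eqref{eq:ind4} follow from the formula for $z$, \eqref{eq:active} and \eqref{eq:KKT}.

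\textbf{Step 7: The rates.} By \eqref{eq:ind1}, $1/\varepsilon_k-1/\varepsilon_{k-1}\in[40,100]$. So $\varepsilon_k$, $|\xi_k|$ and $\|x^k\|$ all have order $1/k$. For $k\geq3$, the terms with $i\leq9$ in \eqref{eq:gap} vanish, and
\[
v_k=\varepsilon_k+\tfrac12\|x^k\|^2\asymp1/k .
\]
For $k\geq4$ and $i\leq9$, the point $x_i^k$ is obtained from $x^{k-1}$ by projections onto the subspaces $V_l$, and \eqref{eq:table} shows that $\beta|\xi_{k-1}|\leq\|x_i^k\|\leq\|x^{k-1}\|$.

The dual iterates are bounded by \eqref{eq:ind3}, \eqref{eq:modulus} and \eqref{eq:duals}. The argument of $S_k$ increases in cycle $k$ by an amount of order $\chi_k\asymp1/k$. So $S_k$ circles the origin infinitely often, and $y_1^k$ does not converge. \qed

\section{The worst case exponent when a dual minimizer exists}\label{sec:exp}

In this section, the sets $C_n^k$ are only required to be admissible. Both the upper and the lower bound come from the $n\times n$ matrix
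\[
A_{ij}=\tfrac12\operatorname{sgn}(j-i)-\frac{j-i}{n}.
\]
It is skew-symmetric and circulant, with $A_{ij}=\frac12-\frac ln$ if $j-i\equiv l\pmod n$ and $0<l<n$. For $\theta=2\pi r/n$ with $0<r<n$, the vector $(e^{\ii j\theta})_j$ is an eigenvector with eigenvalue
\begin{equation}\label{eq:eig}
\sum_{l=1}^{n-1}\Big(\frac12-\frac ln\Big)e^{\ii l\theta}=-\frac12-\frac1{e^{\ii\theta}-1}=\frac{\ii}{2}\cot\frac\theta2 .
\end{equation}
Constant vectors are in the kernel. Thus $\|A\|=\frac12\cot(\pi/n)$. This is the classical computation behind the discrete Wirtinger and isoperimetric inequalities; see \cite{FTT55}. We also have
\begin{equation}\label{eq:split}
1_{\{j>i\}}=A_{ij}-\tfrac121_{\{i=j\}}+\Big(\frac12+\frac{j-i}{n}\Big).
\end{equation}

\subsection{The upper bound}

We use a potential of the form familiar from first order methods, $k$ times the gap plus a squared distance, with a correction term. Here it is allowed to grow.

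\begin{thm}\label{thm:upper}
(Rate without bounded dual iterates) Suppose $h$ has a minimizer. For any start and any admissible sets, Algorithm \ref{alg:ext} satisfies
\[
v_k=O(k^{-\gamma_m})\quad\text{and}\quad\|y^k\|=O(k^{(1-\gamma_m)/2}).
\]
\end{thm}

\begin{proof}
Write $\gamma=\gamma_m$, and let $\Delta$ denote the backward difference in $k$. With $Y^k$ as in Lemma \ref{lem:gap}, put $Z^k=\sum_i\frac inY_i^k$ and $r_k=\ip{Z^k}{x^k}$. The lemma and \eqref{eq:split} give $v_k\leq\ip{Y^k}{(A-\frac12I)u^k}+E_k$, where
\begin{align*}
E_k&=\tfrac12\ip{x^k}{\Delta x^k}-\ip{x^k}{\Delta Z^k}+\ip{Z^k}{\Delta x^k}-\tfrac12\|x^k\|^2\\
&=\Delta r_k-\ip{\Delta Z^k}{x^k+x^{k-1}}-\tfrac18\|x^k+x^{k-1}\|^2+\tfrac18\|\Delta x^k\|^2\\
&\leq\Delta r_k+2\|\Delta Z^k\|^2+\tfrac18\|\Delta x^k\|^2 .
\end{align*}
Both $\|\Delta Z^k\|^2$ and $\|\Delta x^k\|^2$ are at most $n\|u^k\|^2$. Hence
\begin{equation}\label{eq:key}
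v_k\leq\ip{Y^k}{(A-\tfrac12I)u^k}+\Delta r_k+3n\|u^k\|^2.
\end{equation}

Let $G_k=kv_k+\frac14\|Y^k\|^2$ and $F_k=G_k-\gamma r_k$. By \eqref{eq:descent},
\[
\Delta F_k\leq v_k-\tfrac{k-1}2\|u^k\|^2+\tfrac12\ip{Y^k}{u^k}-\gamma\Delta r_k .
\]
Apply \eqref{eq:key} to the part $\gamma v_k$ of $v_k$. With $k_0=6n+1$ and $M=\gamma A+\frac{1-\gamma}2I$, we get
\[
\Delta F_k\leq(1-\gamma)v_k+\ip{Y^k}{Mu^k}-\tfrac{k-k_0}{2}\|u^k\|^2 .
\]
Since $A$ is skew-symmetric and $\gamma=\sin(\pi/n)$,
\[
\|M\|^2=\tfrac14\gamma^2\cot^2(\pi/n)+\tfrac14(1-\gamma)^2=\tfrac12(1-\gamma).
\]
Maximizing over $u^k$, we obtain for $k>k_0$ that
\[
\Delta F_k\leq(1-\gamma)\Big(v_k+\frac{\|Y^k\|^2}{4(k-k_0)}\Big)\leq\frac{1-\gamma}{k-k_0}G_k .
\]
Moreover $|r_k|\leq\sqrt{2nv_k}\,\|Y^k\|\leq\sqrt{2n/k}\,G_k$, so $F_k=(1+O(k^{-1/2}))G_k$. For large $k$, therefore,
\[
0\leq F_k\leq\Big(1+\frac{1-\gamma}k+O(k^{-3/2})\Big)F_{k-1}.
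\]
Thus $G_k=O(k^{1-\gamma})$, which gives both claims.
\end{proof}

\subsection{The lower bound}

For subspaces, we can prescribe the iterates and then read off the sets $C_n^k$.

\begin{lem}\label{lem:realize}
(Prescribing the iterates) Let the $C_i$ be closed subspaces with $C=\{0\}$, and let $y_i^0\in C_i^\perp$. Put $T=P_{C_m}\cdots P_{C_1}$ and $B=I-T$. Let $R_1,R_2,\ldots\in X$ satisfy $BR_1=-Tx^0$, and suppose that $\hat x^k=R_{k+1}-R_k$ and $\hat w^k=-BR_k-\hat x^k$ satisfy
\begin{equation}\label{eq:adm}
\ip{\hat w^k}{\hat x^k}\geq0\quad\text{and}\quad\ip{\hat w^k}{\hat x^{k+1}-\hat x^k}\leq0\quad\text{for }k\geq1.
\end{equation}
Let $\hat H^0=X$ and $\hat H^k=\{x:\ip{\hat w^k}{x-\hat x^k}\leq0\}$. Then $C_n^k=\hat H^{k-1}\cap\hat H^k$ is admissible, and gives $x^k=\hat x^k$, $w^k=\hat w^k$ and $v_k=\ip{w^k}{x^k}+\frac12\|x^k\|^2$.
\end{lem}

\begin{proof}
Each $y_i^k$ with $i\leq m$ lies in $C_i^\perp$. This gives the formula for $v_k$, and also $x_m^k=Tx^{k-1}$. By induction, $H_n^{k-1}=\hat H^{k-1}$, and the point projected onto $C_n^k$ is $Tx^{k-1}+w^{k-1}=-BR_k=\hat x^k+\hat w^k$. Its projection onto $\hat H^k$ is $\hat x^k$. By \eqref{eq:adm}, both $0$ and $\hat x^k$ lie in $\hat H^{k-1}\cap\hat H^k$.
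\end{proof}

We let $R_k$ follow a logarithmic spiral. How fast it may expand depends on the angle of the sector containing the numerical range of $B$. Such sectors were studied for alternating projections in \cite{DD99,Kla14,BS16}. Our normals are equiangular and nearly parallel, as in the worst case example of Sun and Ye \cite{SY21} for cyclic coordinate descent.

\begin{thm}\label{thm:lower}
(Sharpness of $\gamma_m$) Let $m\geq2$ and $\gamma_m<\gamma\leq1$. There are $m$ hyperplanes in $\R^m$ with independent normals, a point $d$, and admissible sets $C_n^k$, each an intersection of at most two halfspaces, such that Algorithm \ref{alg:ext} with the zero start satisfies
\[
v_k\asymp k^{-\gamma}\quad\text{and}\quad\|w^k\|\asymp k^{(1-\gamma)/2}.
\]
In particular, \eqref{eq:CQ1} implies neither bounded dual iterates nor the rate $O(1/k)$.
\end{thm}

\begin{proof}
Let $a_1,\dots,a_m\in\R^m$ be unit vectors with $\ip{a_i}{a_j}=\rho\in(0,1)$ for $i\neq j$. They are independent. Let $C_i=a_i^\perp$. During the computation of $Tx$, the $i$th projection subtracts $c_i(x)a_i$, where $c_i(x)=\ip{a_i}{x}-\rho\sum_{j<i}c_j(x)$. The map $x\mapsto c(x)$ is a linear bijection. For $c=c(x)$ and $c'=c(x')$,
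\begin{equation}\label{eq:form}
\ip{Bx}{x'}=\sum_{i=1}^mc_ic_i'+\rho\sum_{j<i\leq m}c_ic_j'.
\end{equation}

Extend $c$ and $c'$ to vectors of $\R^n$ with zero sum. By \eqref{eq:split}, the right side of \eqref{eq:form} at $\rho=1$ equals $c^{\top}(\frac12I-A)c'$. By \eqref{eq:eig}, the matrix of this form on the pair of vectors $(\cos\frac{2\pi j}n)_j$ and $(\sin\frac{2\pi j}n)_j$ is
\[
\frac n4\begin{pmatrix}1&-\cot(\pi/n)\\\cot(\pi/n)&1\end{pmatrix}.
\]
For $\rho$ near $1$, orthonormalize this pair for the symmetric part of \eqref{eq:form}, and rescale. We obtain an angle $\phi\in(0,\pi/2)$ and a real linear map $L:\CC\to\R^m$ with
\begin{equation}\label{eq:L}
\ip{BL\alpha}{L\alpha'}=\re(e^{\ii\phi}\bar\alpha\alpha')\quad\text{for }\alpha,\alpha'\in\CC.
\end{equation}
As $\rho\to1$, we have $\tan\phi\to\cot(\pi/n)$, that is, $\cos\phi\to\gamma_m$. Fix $\rho$ so that $\kappa:=\gamma/\cos\phi>1$.

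Let $\sigma=\frac12(1-\kappa e^{-\ii\phi})$. Then $\re\sigma=\frac12(1-\gamma)$, and
\[
\re(e^{\ii\phi}\sigma)=-\tfrac12(\kappa-\cos\phi),\qquad
\re\big(e^{\ii\phi}\sigma(\sigma-1)\big)=\tfrac14(\kappa^2-1)\cos\phi .
\]
Put $R_k=L(\alpha N^\sigma)$, where $N=k+N_0$ and $|\alpha|=1$. The first and second differences of $N^\sigma$ are $\sigma N^{\sigma-1}$ and $\sigma(\sigma-1)N^{\sigma-2}$, up to factors $1+O(1/N)$. So \eqref{eq:L} gives, uniformly in $\alpha$,
\begin{align*}
\ip{\hat w^k}{\hat x^k}&=N^{-\gamma}\big(\tfrac12(\kappa-\cos\phi)+O(1/N)\big),\\
\ip{\hat w^k}{\hat x^{k+1}-\hat x^k}&=-N^{-\gamma-1}\big(\tfrac14(\kappa^2-1)\cos\phi+O(1/N)\big).
\end{align*}
Fix $N_0$ so large that \eqref{eq:adm} holds for all $k\geq1$.

It remains to match the start. The real linear functional $\alpha\mapsto\ip{a_m}{BR_1}$ vanishes at some $\alpha$ with $|\alpha|=1$. Since $\rho\neq0$, each $P_{C_{i+1}}$ maps $C_i$ onto $C_{i+1}$, so the range of $T$ is $C_m$. Hence there is a $d$ with $Td=-BR_1$, and Lemma \ref{lem:realize} applies. The rates follow because $BL$ is injective and $\|\hat x^k\|^2=O(k^{-1-\gamma})$.
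\end{proof}

\begin{rem}
(Two halfplanes) With arbitrary admissible sets, the rate $1/k$ under \eqref{eq:CQ2} already occurs in $\R^2$. Take $m=2$, $\rho=\frac12$, $\gamma=1$ and $d=a_1+a_2$. The form \eqref{eq:form} is positive definite and not symmetric, so there is a bijection $L$ satisfying \eqref{eq:L}. Choose $\alpha\neq0$ with $R_1=d-B^{-1}d$; the signs in \eqref{eq:adm} do not depend on $|\alpha|$. Then $c(R_1)=(\frac12,-\frac14)$. Since $\re\sigma=0$, we have $\frac34\|c(R_k)\|^2\leq\ip{BR_k}{R_k}=\frac14$ for all $k$. So $y_i^k=(1+c_i(R_k))a_i$ is a positive multiple of $a_i$. The run is therefore unchanged if the lines are replaced by the halfplanes $\{x:\ip{a_i}{x}\leq0\}$.
\end{rem}

\section{Convergence rate for complete choices}\label{sec:complete}

In this section, we show that using all halfspaces of the current cycle restores the exponent $1$.

\begin{thm}\label{thm:complete}
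(Rate for complete choices) Suppose that $m\geq2$, that $h$ has a minimizer, and that the choice of the $C_n^k$ is complete. Then, for any start,
\[
v_k=O\big((\log k)^{2^{m-1}-1}/k\big).
\]
\end{thm}

\begin{proof}
Below, $c$ denotes constants that do not depend on $k$ or $K$. Completeness gives $\tau_i^k:=\ip{y_i^k}{x_i^k-x^k}\geq0$ for $i\leq m$. By Lemma \ref{lem:gap},
\begin{equation}\label{eq:tau}
v_k\leq\sum_{i=1}^m\tau_i^k+c\|u^k\|.
\end{equation}
Let $W_i^k=y_1^k+\cdots+y_i^k$ and $W_0^k=0$. Then $W_i^{k+1}-W_i^k=x^k-x_i^{k+1}$. Since $x_i^k\in C_i\subset H_i^{k+1}$,
\[
\ip{y_i^k}{x^k-x_i^{k+1}}\leq-\tau_i^k+\ip{y_i^k-y_i^{k+1}}{x_i^k-x_i^{k+1}}.
\]
Also $\|x_i^k-x_i^{k+1}\|\leq c(\|u^k\|+\|u^{k+1}\|)$. Expanding $\|W_i^{k+1}\|^2$ and using $W_i^k=W_{i-1}^k+y_i^k$, we get
\begin{equation}\label{eq:W}
\tfrac12\|W_i^{k+1}\|^2-\tfrac12\|W_i^k\|^2+\tau_i^k\leq c\|W_{i-1}^k\|\|u^{k+1}\|+c\big(\|u^k\|^2+\|u^{k+1}\|^2\big).
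\end{equation}
The last term is summable by \eqref{eq:descent}.

Fix $K\geq2$, and let $\Lambda=1+\sum_{k=1}^{K+1}\|u^k\|$ and $V=\sum_{k=1}^Kv_k$. Summing \eqref{eq:W} over $k$ and using induction on $i$, starting from $W_0^k=0$, we find
\[
\max_{1\leq k\leq K+1}\|W_i^k\|^2+\sum_{k=1}^K\tau_i^k\leq c\Lambda^{2-2^{2-i}}\quad\text{for }1\leq i\leq m.
\]
By \eqref{eq:tau}, $V\leq c\Lambda^{2-2^{2-m}}$. On the other hand, \eqref{eq:descent} gives
\[
\sum_{k=1}^Kk\|u^{k+1}\|^2\leq2\sum_{k=1}^Kk(v_k-v_{k+1})\leq2V,
\]
so $\Lambda^2\leq c+cV\log K$ by the Cauchy--Schwarz inequality. These two bounds give $\Lambda\leq c(\log K)^{2^{m-2}}$. Hence $Kv_K\leq V\leq c(\log K)^{2^{m-1}-1}$.
\end{proof}

For $m=2$ the bound is $O(k^{-1}\log k)$, and it is attained along a subsequence.

\begin{prop}\label{prop:log}
(The logarithm is needed) There are two planes in $\R^4$ satisfying \eqref{eq:CQ1}, a point $d$, a warmstart, and a complete choice of the $C_n^k$ such that $\limsup_kkv_k/\log k>0$.
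\end{prop}

The proof is in Appendix \ref{app:log}. Each $C_n^k$ there uses one designed halfspace in addition to those of the memory $1$ rule.

\section{Conclusion}

The rate $O(1/k)$ of the extended Dykstra's algorithm is attained on polyhedra with a common interior point, for every fixed memory. If only a dual minimizer is assumed, the worst case exponent over admissible choices is $\sin(\pi/(m+1))$, and complete choices lose at most a power of $\log k$ against $1/k$. We do not know whether keeping all earlier halfspaces restores linear convergence on polyhedra, or whether the logarithms in Theorem \ref{thm:complete} are needed for the memory $p$ rule.

\appendix

\section{Proof of Proposition \ref{prop:log}}\label{app:log}

Let $a_1,a_2\in\CC^2$ be unit vectors with $[a_1,a_2]=\frac12$. Let $C_i=\{x:[x,a_i]=0\}$, $d=0$, $y_1^0=0$ and $y_2^0=-2a_2$. Then \eqref{eq:CQ1} holds, and $0$ minimizes $h$. We apply Lemma \ref{lem:realize} with $R_k$ defined by
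\[
BR_k=\alpha_ka_1+\zeta_k\alpha_ka_2,\qquad\alpha_1=1,\quad\zeta_1=-\tfrac12,\quad\alpha_{k+1}=(1+\ii\theta_k)\alpha_k,
\]
where $\theta_k\in\R$ and $\zeta_k\in\CC$ are chosen below. We have $BR_1=-Tx^0$, and we drop the hats. Since $y_1^k+y_2^k=BR_k$, the dual iterates are $y_1^k=\alpha_ka_1$ and $y_2^k=\zeta_k\alpha_ka_2$. Moreover,
\[
[x^k,a_1]=\alpha_{k+1}-\alpha_k,\qquad[x^k,a_2]=\zeta_{k+1}\alpha_{k+1}-\zeta_k\alpha_k+\tfrac12(\alpha_{k+1}-\alpha_k).
\]
In particular $\ip{y_1^k}{x^k}=0$. Put $g_k=-\ip{y_2^k}{x^k}$. Then
\[
\ip{w^k}{x^k}=g_k-\|x^k\|^2,\qquad\ip{w^k}{x^{k+1}}=g_{k+1}-\ip{Tx^k}{x^{k+1}}.
\]
Suppose that
\begin{equation}\label{eq:g}
g_k>0\quad\text{and}\quad g_k-g_{k+1}\geq2\|x^k\|^2+2\|x^{k+1}\|^2\quad\text{for all }k\geq1.
\end{equation}
Then \eqref{eq:adm} holds, $v_k\geq g_k/2$, and $x^k\in H_1^k\cap H_2^k$. So we may intersect the sets of Lemma \ref{lem:realize} with $H_1^k\cap H_2^k$ without changing the run, and the choice becomes complete.

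Take $\theta_1=0$ and $\zeta_2=-\frac12+\eta(1-\ii)$. Then $g_1=\eta/2$ and $\|x^1\|=O(\eta)$. Fix a small $\eta>0$ with $2\|x^1\|^2<g_1$. For $k\geq2$, let $\zeta_{k+1}=(1+r_k)\zeta_k$ with $r_k$ real, and write $\ell_k=|\zeta_k|$. Then
\[
g_k=-|\alpha_k|^2\big(r_k\ell_k^2+\tfrac12\theta_k\im\zeta_k\big).
\]
A prescribed value $g_k>0$ is therefore produced by either of two steps:
\begin{align*}
\text{outward:}&\quad r_k=g_k/(|\alpha_k|\ell_k)^2,&\theta_k&=-4r_k\ell_k^2/\im\zeta_k;\\
\text{inward:}&\quad r_k=-g_k/(|\alpha_k|\ell_k)^2,&\theta_k&=0.
\end{align*}
For $j=1,2,\dots$, take outward steps until $\ell_k\geq2^{j+1}$, and then inward steps until $\ell_k\leq2^j$.

As long as $1\leq|\alpha_k|\leq2$ and $g_k\leq1/32$, we have $\ell_k\geq\frac14$ and $|r_k|\leq\frac12$, and $\im\zeta_k/\ell_k$ is a fixed negative number. Hence there is an $M$, depending only on $\eta$, such that $|\theta_k|\leq Mg_k$ and $\|x^k\|\leq Mg_k$ in every step, and $\|x^k\|\leq Mg_k/\ell_k$ in inward steps. Prescribe
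\[
g_{k+1}=\begin{cases}g_k-10M^2g_k^2/\ell_k^2&\text{if steps $k$ and $k+1$ are both inward,}\\ g_k-10M^2g_k^2&\text{otherwise.}\end{cases}
\]
Then $\sum_k\theta_k^2\leq g_2$. If $g_2$ is small enough, induction shows that $1\leq|\alpha_k|\leq2$ and $g_k/2\leq g_{k+1}<g_k$ for all $k\geq2$, and that \eqref{eq:g} holds.

Since $1/g_{k+1}-1/g_k$ is bounded, $\sum_kg_k=\infty$. Each step changes $\ell_k^2$ by an amount of order $g_k$, so every phase ends. Let $k_j$ be the end of the $j$th inward phase. Then $\sum_{k\leq k_j}g_k=O(4^j)$. This gives both $\log(1/g_{k_j})=O(4^j)$ and $k_jg_{k_j}=O(4^j)$, and hence $\log k_j=O(4^j)$.

Over the $j$th inward phase, $\sum g_k\asymp4^j\asymp\ell_k^2$. So $g_k$ decreases only by a bounded factor during that phase, and $k_jg_{k_j}\geq c\,4^j\geq c'\log k_j$ for some $c,c'>0$. Since $v_k\geq g_k/2$, the proof is complete. \qed

\end{document}
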